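# Accuracy Limits of Self-Excited Topology Identification in Signed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the adaptive protocol of Sekercioglu, Wang, Fontan and Dimarogonas can identify an undirected signed graph. The excitation is a $C^1$ function of the synchronization error that vanishes with this error and has slope at most $\kappa$. Accuracy refers to the limiting Laplacian error, disregarding a null set of initial conditions. With their excitation and any fixed sign-changing periodic profile, every large $\kappa$ leaves an open set of solutions that learn every edge with the wrong sign. For $N$ agents, weights in $[-1,1]$, control gain $c_1>N$ and errors below $\Delta$, no periodic excitation guarantees an error below $(\sqrt2/\pi-o(1))(c_1+N-1)\sqrt{\Delta/\kappa}$ as $\kappa\to\infty$. Pulse trains attain this order, and also the constant as $(c_1-N)/\log N\to\infty$. Without periodicity the optimum is exactly $(c_1+N)/\kappa$. One explicit profile attains it, with no bound on the convergence time.

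## I. INTRODUCTION

A synchronized network no longer reveals its interconnections. A controller that must both identify a graph and synchronize its agents has to excite the network and then let the excitation fade. We ask how much is left unlearned when it does.

Adaptive identification schemes make the network track an auxiliary system [1]. The excitation can be switched off after a finite-time identification stage [2]. It can also be driven by the tracking error, so that it fades by itself [3], [4], following the $\delta$-persistency of excitation approach of [5].

Sekercioglu, Wang, Fontan and Dimarogonas [6] carry the second approach to undirected graphs with antagonistic edges. They state uniform semiglobal practical asymptotic stability of the errors under an excitation hypothesis on the regressor. Their implementation uses the excitation $\tanh(\kappa\tilde x)p(t)$, where $\tilde x$ is the synchronization error and $p$ is periodic, and they assert that tuning $\kappa$ makes the residual error arbitrarily small. Razaq et al. [7] state an analogous stability result for directed graphs. Neither stability statement quantifies the residual, and we know of no earlier lower bound for it.

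We keep the controller and update law of [6] and optimize over all $C^1$ excitations $\phi(t,\tilde x)$ that vanish at $\tilde x=0$ and have slope at most $\kappa$. There are three regimes.

- With a fixed sign-changing periodic profile $p$, the guaranteed error does not tend to zero as $\kappa$ grows (Proposition 1).
- With the best periodic excitation, the guaranteed error over graphs with weights in $[-1,1]$ has order $\sqrt{\Delta/\kappa}$, where $\Delta$ is the range of errors covered and $c_1>N$ (Propositions 2 and 3).
- With a slowly reversing aperiodic profile, it has order $1/\kappa$ and does not depend on $\Delta$. This profile is exactly optimal for each graph that satisfies the gain condition of [6] (Proposition 4).

The mechanism is that a wrong estimate is corrected only if it destabilizes the loop. This idea is familiar from bursting [8] and from work on generically stabilizing limits of adaptive controllers [9], [10]. Here a single excitation must destabilize a whole range of wrong estimates, which leads to an extremal problem for the instability intervals of Hill's equation. Related problems with bounded coefficients go back to Krein [11]; see also [12]. In our problem the weight may change sign, the period is free, and a growth rate is prescribed on two intervals at once.

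*Notation:* $|\cdot|$ is the Euclidean or spectral norm. Inequalities between symmetric matrices are in the semidefinite order. The matrix $\bar E$ is an incidence matrix of the complete graph on $N\ge2$ nodes. The repelling Laplacian with weight vector $w$ is $\bar E\,\mathrm{diag}(w)\bar E^\top$. Since weights may have either sign, these matrices fill the space $\mathcal S$ of symmetric matrices that annihilate $\mathbf 1$. Each weight is bounded in modulus by the norm of its Laplacian. "Null" refers to Lebesgue measure.

## II. PRELIMINARIES ON HILL'S EQUATION AND INSTABILITY

Consider
$$\ddot y+(\mu k(t)-d^2)y=0,\tag{1}$$
where $k$ is continuous and $P$-periodic, $\mu\in\mathbb R$ and $d\ge0$. Let $\Gamma_P(\mu)$ be the trace of the transition matrix over $[0,P]$. We use two classical facts.

**(F1)** ([13], [14]) The Floquet multipliers have modulus one if $|\Gamma_P|\le2$, and are real and reciprocal otherwise. The asymptotic number $\mathrm{rot}(\mu)$ of zeros per unit time of a nonzero solution is continuous in $\mu$. It lies in $P^{-1}\mathbb Z$ when $|\Gamma_P(\mu)|>2$.

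**(F2)** (Hill's determinant formula; see [15, Sec. 4]) Let $d>0$, and let $H$ be the space of $P$-periodic $H^1$ functions with inner product $\int_0^P(\dot f\dot g+d^2fg)$. The form $\int_0^Pkfg$ defines a self-adjoint trace-class operator on $H$. Let $\tau_j$ be its nonzero eigenvalues, repeated by multiplicity, with orthonormal eigenfunctions $\psi_j$. Then
$$\Gamma_P(\mu)-2=(2\cosh dP-2)\prod_j(1-\mu\tau_j).\tag{2}$$

The next lemma is how the slope constraint enters our main lower bound.

**Lemma 1.** Let $V$ be continuous and $P$-periodic, with $V\le\omega^2$ and $\omega>0$. Let $n$ be the largest dimension of a subspace of $H$ on which $Q(f):=\int_0^P(\dot f^2-Vf^2)$ is negative definite. Then every $f\in H$ satisfies
$$-Q(f)\le\pi\omega(n+1)\max f^2 .$$

*Proof.* For an integer $q\ge1$, the functional
$$Q_q(f):=Q(f)+\frac{\omega^2}{q+1}\int_0^Pf^{2q+2}$$
is coercive and weakly lower semicontinuous. Since $Q_q(|f|)=Q_q(f)$, it has a minimizer $\varphi\ge0$, which solves
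$$\ddot\varphi+V\varphi=\omega^2\varphi^{2q+1}.$$
Put $\Lambda:=\int_0^P\varphi^{2q+2}$. Then $\min Q_q\ge Q(\varphi)=-\omega^2\Lambda$.

We claim that $\omega\Lambda\le\pi(n+1)$, and may assume $\varphi\not\equiv0$. Uniqueness for the differential equation gives $\varphi>0$. Evaluating the equation at a maximum gives $\varphi\le1$. Set $r(t):=\int_0^t\varphi^{2q+2}$. For smooth $\Lambda$-periodic $G$, integration by parts yields
$$Q\big(\varphi\cdot(G\circ r)\big)=\int_0^\Lambda\big(\varphi^{2q+4}G'^2-\omega^2G^2\big)dr\le\int_0^\Lambda\big(G'^2-\omega^2G^2\big)dr .$$
The last form is negative definite on the trigonometric polynomials with frequencies below $\omega$. They span a space of dimension at least $\omega\Lambda/\pi-1$, which proves the claim.

If $|f|\le1$, it follows that $-Q(f)\le\pi\omega(n+1)+\omega^2P/(q+1)$. Let $q\to\infty$ and rescale $f$. ∎

We also need a finite-time form of the standard cone argument for unstable fixed points [16].

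**Lemma 2.** Let the real matrix $M$ have spectral radius greater than one. There are $\eta,C>0$ and $\lambda>1$ with the following property. Let $U$ be a closed ball of radius at most one, and let $F_1,\dots,F_n$ be $C^1$ maps with $|F_j'-M|\le\eta$ on $U$. Then the points of $U$ whose images under $F_j\circ\dots\circ F_1$ lie in $U$ for all $j\le n$ form a set of measure at most $C\lambda^{-n}$.

*Proof.* Split the space into the spectral subspace $E^u$ of the eigenvalues of modulus greater than one and its spectral complement $E^c$. Choose norms in which $M$ expands $E^u$ by at least $\lambda_1$ and $E^c$ by at most $\lambda_0$, where $1<\lambda_0<\lambda_1$. Fix $\lambda\in(\lambda_0,\lambda_1)$.

Suppose that the difference of two points of $U$ has an $E^u$ component at least as large as its $E^c$ component. For small $\eta$, the same holds for their images under $F_j$, and the $E^u$ component grows by a factor of at least $\lambda$. Hence the set in question meets each translate of $E^u$ in a set of diameter $O(\lambda^{-n})$. Fubini's theorem completes the proof. ∎

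## III. MODEL AND PROBLEM FORMULATION

The network is $\dot x=F(x)-Lx+u$, where $L\in\mathcal S$ has unknown weights $\bar w$. Let $\hat L$ be the Laplacian of the estimated weights $\hat w$, let $\hat x$ be the auxiliary state, and put $\tilde x:=x-\hat x$. The protocol of [6] is
$$u=-F(x)-c_1\tilde x+\dot{\hat x}+\hat L\hat x,\qquad \dot{\hat w}=-\mathrm{diag}(\bar E^\top\hat x)\bar E^\top\tilde x,\qquad\dot{\hat x}=-\hat x+\phi(t,\tilde x).$$
With $D:=c_1I+L$, $\tilde w:=\bar w-\hat w$ and $\tilde L:=L-\hat L$, the closed loop is
$$\dot{\tilde x}=-D\tilde x-\tilde L\hat x,\qquad\dot{\hat x}=-\hat x+\phi(t,\tilde x),\qquad\dot{\tilde w}=\mathrm{diag}(\bar E^\top\hat x)\bar E^\top\tilde x.\tag{3}$$
The following two assumptions hold throughout.

**Assumption 1.** $D>0$.

This is the gain condition of [6]. Call a graph *normalized* if its weights lie in $[-1,1]$. For such a graph $|x^\top Lx|\le\sum_{i<j}(x_i-x_j)^2\le N|x|^2$, so $c_1>N$ suffices, as shown in [6].

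**Assumption 2.** The excitation $\phi$ and its Jacobian $J:=\partial\phi/\partial\tilde x$ are continuous, $J$ is bounded, and $\phi(t,0)=0$. Moreover, $J(t,\tilde x)\to K(t):=J(t,0)$ as $\tilde x\to0$, uniformly in $t$.

The *slope* of $\phi$ is $\sup|J|$. The excitation of [6],
$$\phi(t,\tilde x)=\tanh(\kappa\tilde x)\,p(t),\tag{4}$$
acts componentwise and has slope $\kappa\sup|p|$.

Every point $(0,0,\tilde w)$ is an equilibrium of (3). If $X\in\mathcal S$ is its Laplacian error, the linearization in $z:=(\tilde x,\hat x)$ is
$$\dot z=\begin{bmatrix}-D&-X\\K(t)&-I\end{bmatrix}z.\tag{5}$$

**Definition 1.** The matrix $X$ is a *trap* if (5) is uniformly exponentially stable.

**Lemma 3.**

(i) Along every solution of (3), $z\to0$ and $\tilde L$ has a limit $\tilde L_\infty$, with $|\tilde L_\infty|\le N|(\tilde x(0),\tilde w(0))|$.

(ii) If $X$ is a trap and $\epsilon>0$, all solutions starting near the corresponding equilibrium satisfy $\sup_t|\tilde L(t)-X|<\epsilon$.

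(iii) Let $\phi$ be periodic in $t$. For almost every initial condition, (5) with $X=\tilde L_\infty$ has no Floquet multiplier of modulus greater than one.

*Proof.* (i) As in [6], the derivative of $|\tilde x|^2+|\tilde w|^2$ is $-2\tilde x^\top D\tilde x$. Hence $\tilde x\in L^2\cap L^\infty$ and $|\tilde w(t)|\le|(\tilde x(0),\tilde w(0))|$. Since $|\phi|\le\sup|J|\,|\tilde x|$, also $\hat x\in L^2\cap L^\infty$. Thus $\dot{\tilde w}$ is integrable, and $z\to0$ by Barbalat's lemma. Finally, $|\tilde L|\le N|\tilde w|$.

(ii) Let the transition matrix of (5) be bounded by $Ce^{-2\gamma(t-t_0)}$. While $|z|$ and $|\tilde L-X|$ are small enough, the equation for $z$ differs from (5) by at most $\gamma|z|/C$. Gronwall's inequality then gives $|z(t)|\le Ce^{-\gamma t}|z(0)|$. Since $\dot{\tilde w}=O(|z|^2)$, the total drift of $\tilde L$ is $O(|z(0)|^2)$. A solution that starts close enough therefore never leaves this region.

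(iii) At an equilibrium with such a multiplier, the derivative of the period map has spectral radius greater than one. Lemma 2 with $n\to\infty$ gives a ball around the equilibrium in which only a null set of orbits can stay forever. The interiors of countably many such balls cover all these equilibria. A solution that converges to one of them stays in one of the balls from some period on.

The divergence of (3) is constant, so the flow over $[0,t]$ multiplies volumes by
$$e^{-(\mathrm{tr}D+N)t}.\tag{6}$$
Preimages of null sets are therefore null. ∎

Synchronization thus always occurs, and only $\tilde L_\infty$ is in question. Because of the equilibria, the conclusion of [6, Proposition 3] cannot hold literally for (3) under Assumption 2. We study the weaker guarantee that ignores a null set.

**Definition 2.** Let $0<\delta<\Delta\le\infty$. An excitation is *$(\delta,\Delta)$-accurate* for $L$ if the initial conditions $(\tilde x,\hat x,\tilde w)(0)$ that lead to $\delta<|\tilde L_\infty|<\Delta$ form a null set.

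By Lemma 3(i), accuracy implies $|\tilde L_\infty|\le\delta$ for almost every solution with $|(\tilde x(0),\tilde w(0))|<\Delta/N$. By Lemma 3(ii), one trap with $\delta<|X|<\Delta$ rules accuracy out.

To find traps, let $v\perp\mathbf 1$ be a unit vector with $Dv=av$, and take $X=\mu vv^\top\in\mathcal S$. Then (5) is a cascade with bounded couplings. Its first stage is the part of $\tilde x$ orthogonal to $v$, and its last stage is the part of $\hat x$ orthogonal to $v$. Both are exponentially stable. Hence $\mu vv^\top$ is a trap whenever the middle stage
$$\dot y_1=-ay_1-\mu y_2,\qquad\dot y_2=-y_2+k(t)y_1,\qquad k:=v^\top Kv,\tag{7}$$
is uniformly exponentially stable. For $\mu\ne0$, (7) is equivalent to $\ddot y_1+(a+1)\dot y_1+(a+\mu k)y_1=0$. The substitution $y_1=e^{-st}y$ turns this into (1), with
$$s=\frac{a+1}2>d=\frac{|a-1|}2 .\tag{8}$$

## IV. MAIN RESULTS

We begin with the tuning rule of [6], in which $\kappa$ grows and the profile stays fixed.

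**Proposition 1.** Let $p$ be continuous and periodic, and suppose that it takes both signs. Let $L^*\in\mathcal S$ commute with $L$, and let $\epsilon>0$. For every sufficiently large $\kappa$, the excitation (4) gives
$$\Big|\lim_{t\to\infty}\hat L(t)-L^*\Big|<\epsilon$$
on a nonempty open set of initial conditions. In particular, for $L^*=-L$ and small $\epsilon$, every edge is learned with the wrong sign.

*Proof.* Consider $\ddot y+(\nu p-d^2)y=0$. Partition a period into short intervals and apply Sturm comparison with constant coefficients on each. This bounds the number of zeros between Riemann sums, and refining the partition gives
$$\lim_{\nu\to\pm\infty}\frac{\mathrm{rot}(\nu)}{\sqrt{|\nu|}}=\frac1{\pi P}\int_0^P\sqrt{\max(\pm p,0)}\,dt>0 .$$
If $\mu'<\mu''$ are nonzero and have the same sign, then $\mathrm{rot}(\kappa\mu')\ne\mathrm{rot}(\kappa\mu'')$ for all large $\kappa$. By (F1), the multipliers have modulus one at $\nu=\kappa\mu$ for some $\mu\in[\mu',\mu'']$. For this $\mu$, (7) with $k=\kappa p$ is exponentially stable, because $s>0$.

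Choose an orthonormal basis $v_i$ of $\mathbf 1^\perp$ that diagonalizes both $D$ and $L-L^*$. For each $i$, choose such a $\mu_i$ within $\epsilon/2$ of $v_i^\top(L-L^*)v_i$. Put $X:=\sum_i\mu_iv_iv_i^\top$. Since $K=\kappa pI$, (5) splits into these stable planar systems and a stable triangular system along $\mathbf 1$. Thus $X$ is a trap, and Lemma 3(ii) applies. ∎

One could redesign the profile for each $\kappa$, give the agents different profiles, or couple their excitations. The next bound covers all these options.

**Proposition 2.** Let $\phi$ be periodic in $t$, with any period and with slope at most $\kappa$. Let $v\perp\mathbf 1$ be a unit eigenvector of $D$ with eigenvalue $a\ne1$, and let $0<\delta<\Delta<\infty$. If no matrix $\mu vv^\top$ with $\delta<|\mu|<\Delta$ is a trap, then
$$\delta\ \ge\ \frac{\sqrt2\,|a-1|\,\Delta}{|a-1|+\pi\sqrt{\kappa\Delta}} .\tag{9}$$
In particular, (9) is necessary for $(\delta,\Delta)$-accuracy, and $\phi$ has traps of arbitrarily large norm.

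*Proof.* Use (7) and (8), where $|k|\le\kappa$ and $d>0$. We bound the mean of the large eigenvalues in (F2) from both sides.

*Step 1: instability makes the mean large.* For $\delta<|\mu|<\Delta$, system (7) has a multiplier of modulus at least one. Let $P$ be an even multiple of the period. By (F1), the multipliers of (1) over $[0,P]$ are then positive, and the larger is at least $e^{sP}$. By continuity,
$$\Gamma_P(\mu)\ge2\cosh sP\qquad\text{for }\delta\le|\mu|\le\Delta .$$
By (2), no $|\tau_j|$ lies in $[1/\Delta,1/\delta]$. Let
$$\mathcal J_\pm:=\{j:\pm\tau_j>1/\delta\},\qquad\mathcal J:=\mathcal J_+\cup\mathcal J_-,$$
with cardinalities $n_\pm$ and $n$. Multiply the identities (2) at $\mu=\delta$ and $\mu=-\delta$. The factors with $j\notin\mathcal J$ lie in $(0,1)$, so
$$\prod_{j\in\mathcal J}(\delta^2\tau_j^2-1)\ge\Big(\frac{\cosh sP-1}{\cosh dP-1}\Big)^2>1 .$$
The middle expression diverges as $P\to\infty$, whereas $|\tau_j|\le\kappa/d^2$. Hence $n\to\infty$ with $P$. The function $r\mapsto\log(r^2-1)$ is concave on $(1,\infty)$, so Jensen's inequality gives
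$$\frac1n\sum_{j\in\mathcal J}|\tau_j|>\frac{\sqrt2}{\delta}.\tag{10}$$

*Step 2: the slope bound makes the mean small.* Fix a sign. In Lemma 1 take $V=\pm\Delta k-d^2$ and $\omega=\sqrt{\kappa\Delta}$. Then $Q(f)=\|f\|_H^2\mp\Delta\int_0^Pkf^2$, whose negative index is $n_\pm$.

We now use a standard device for orthonormal families [17], [18]. Put
$$f:=\Big(\sum_{j\in\mathcal J_\pm}\psi_j^2\Big)^{1/2}\in H.$$
Point evaluation on $H$ has squared norm
$$G_P=\frac1P\sum_{l\in\mathbb Z}\frac1{(2\pi l/P)^2+d^2}=\frac{\coth(dP/2)}{2d}.$$
Bessel's inequality therefore gives $f^2\le G_P$. The Cauchy–Schwarz inequality gives $\dot f^2\le\sum_{j\in\mathcal J_\pm}\dot\psi_j^2$ almost everywhere. By Lemma 1,
$$\sum_{j\in\mathcal J_\pm}(\Delta|\tau_j|-1)=-\sum_{j\in\mathcal J_\pm}Q(\psi_j)\le-Q(f)\le\pi\sqrt{\kappa\Delta}\,G_P\,(n_\pm+1).$$
Add the inequalities for the two signs, divide by $n$, and use (10):
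$$\frac{\sqrt2\,\Delta}\delta<1+\pi\sqrt{\kappa\Delta}\,G_P\Big(1+\frac2n\Big).$$
As $P\to\infty$, we have $G_P\to1/|a-1|$ and $n\to\infty$, which proves (9). The right side of (9) is unbounded in $\Delta$, which gives the last assertion. ∎

The bound is approached by pulses whose width is just below $\pi/\sqrt{\kappa\Delta}$. Write $\bar a:=c_1+N$.

**Proposition 3.** Let $c_1>N$. There is a number $m=m(c_1,N)\le8\bar a$, with
$$m/\bar a\to\sqrt2\qquad\text{as }(c_1-N)/\log N\to\infty,$$
for which the following holds. For each finite $\Delta>0$, each $\theta\in(0,\pi)$ and all large $\kappa$, there is a smooth periodic $p$ with $|p|\le1$ such that (4) is $(\delta,\Delta)$-accurate for every normalized graph, where
$$\delta=\frac m\theta\sqrt{\frac\Delta\kappa}.$$

*Proof.* Put $\varepsilon:=\theta/\sqrt{\kappa\Delta}$. One period of $p$ consists of a pulse of height $1$ and width $\varepsilon$, a pause of length $\ell$, a pulse of height $\sigma\in\{\pm1\}$ and width $\varepsilon$, and another pause of length $\ell$. The parameters $\sigma$ and $\ell$ will depend only on $c_1$ and $N$.

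We show that (5) has a multiplier of modulus greater than one for all normalized $L$ and all $X$ with $\delta\le|X|\le\Delta$. These pairs form a compact set, and the monodromy matrix depends continuously on $p\in L^1$. The property therefore survives a slight mollification of $p$, and Lemma 3(iii) gives the result.

With $\zeta=-X\hat x$, system (5) becomes
$$\dot{\tilde x}=-D\tilde x+\zeta,\qquad\dot\zeta=-\zeta-\kappa pX\tilde x .$$
The two systems have the same multipliers when $X$ is invertible, and hence for all symmetric $X$ by continuity. Put $Y:=\kappa\varepsilon X$, so that $m\le|Y|\le\theta^2/\varepsilon$. The monodromy matrix is $M=R\,\Pi_\sigma R\,\Pi_1$, where
$$R=\begin{bmatrix}\alpha&g\\0&\beta I\end{bmatrix},\qquad\Pi_{\pm1}=\exp\begin{bmatrix}-\varepsilon D&\varepsilon I\\\mp Y&-\varepsilon I\end{bmatrix}.$$
Here $\alpha=e^{-D\ell}$, $\beta=e^{-\ell}$, and
$$g=\int_0^\ell e^{-D(\ell-t)}e^{-t}dt\ge g_0I,\qquad g_0:=\frac{e^{-\ell}(1-e^{-\bar a\ell})}{\bar a}.$$

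*Step 1: impulses.* Set $\varepsilon=0$ in $\Pi_{\pm1}$, and let $Y$ be any symmetric matrix with $|Y|\ge m$. The states just before successive impulses satisfy
$$\tilde x_{j+1}=\alpha\tilde x_j+g(\zeta_j-\sigma^jY\tilde x_j),\qquad\zeta_{j+1}=\beta(\zeta_j-\sigma^jY\tilde x_j).$$
The invertible substitution $\tilde x_j=g^{1/2}f_j$, $\zeta_j=\beta g^{-1/2}(f_j-\alpha f_{j-1})$ gives
$$f_{j+1}=(\alpha+\beta I-\sigma^jB)f_j-\beta\alpha f_{j-1},\qquad B:=g^{1/2}Yg^{1/2}.\tag{11}$$
The matrix $B$ is symmetric and $|B|\ge g_0m$. We give two parameter choices that make (11) exponentially unstable. When both are available, we use the one with the smaller $m$.

(a) Take $\sigma=1$, $\ell=2/\bar a$ and $m=8\bar a$. Since $\bar a>4$, we have $g_0>1/(2\bar a)$, so $|B|>4$. For real $r\ne0$, consider the symmetric matrix
$$T(r):=rI+\beta\alpha/r-\alpha-\beta I+B.$$
If $B$ has an eigenvalue below $-4$, then $T(1)=B+(1-\beta)(I-\alpha)$ has a negative eigenvalue, while $T(r)>0$ for large $r$. If $B$ has an eigenvalue above $4$, then $T(-1)=B-(1+\beta)(I+\alpha)$ has a positive eigenvalue, while $T(r)<0$ for large negative $r$. In both cases $T(r)f=0$ for some $f\ne0$ and $|r|>1$. Then $f_j=r^jf$ solves (11).

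(b) Take $\sigma=-1$ and $\ell=\sqrt{\log N/(c_1-N)}$, and suppose that $\ell$ is small. Since $D\ge(c_1-N)I$,
$$|\alpha|^{1/2}\le\eta:=N^{-1/(2\ell)},\qquad N\eta\le2^{1-1/(2\ell)}.$$
In the variables $(f_j,\alpha^{1/2}f_{j-1})$, one step of (11) is within $2\eta$ of $\mathrm{diag}(\beta I-\sigma^jB,0)$. If $|B|\ge1$, two steps are therefore within $12\eta|B|^2$ of the symmetric matrix $\mathrm{diag}(\beta^2I-B^2,0)$.

Draw discs of radius $12\eta|B|^2$ around the $2N$ eigenvalues of this symmetric matrix. By the Bauer–Fike theorem and continuity of eigenvalues, each connected component of their union contains an eigenvalue of the two-step map. The spectral radius of that map is thus at least
$$(1-48N\eta)|B|^2-1.$$
This exceeds one for $m=\sqrt2/\big(g_0\sqrt{1-49N\eta}\big)$. As $\ell\to0$, we have $N\eta\to0$ and $\bar a\ell\ge(\log N)/\ell\to\infty$. Hence $m/\bar a\to\sqrt2$.

*Step 2: pulses of positive width.* Suppose that $M$ has spectral radius at most one along a sequence of admissible $(\varepsilon,D,Y)$ with $\varepsilon\to0$. We may assume that $D$ converges. A bounded subsequence of $Y$ would contradict Step 1, so $|Y|\to\infty$. Along a further subsequence,
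$$Y/|Y|\to Z,\qquad\varepsilon|Y|\to q\in[0,\theta^2],$$
where $|Z|=1$. After conjugation by $\mathrm{diag}(I,|Y|I)$, the exponent of $\Pi_{\pm1}$ converges to $\begin{bmatrix}0&qI\\\mp Z&0\end{bmatrix}$. Exponentiating and undoing the conjugation gives
$$\frac{\Pi_{\pm1}}{|Y|}\to\begin{bmatrix}0&0\\C_{\pm1}&0\end{bmatrix},\qquad C_{\pm1}:=\mp Z\,S(\pm qZ),\qquad S(r):=\frac{\sin\sqrt r}{\sqrt r}.$$
The entire function $S$ is positive on $(-\infty,\pi^2)$. Since $q<\pi^2$, both $C_{\pm1}$ are symmetric and have the same range as $Z$.

The limit of $M/|Y|^2$ is block triangular, with diagonal blocks $gC_\sigma gC_1$ and $0$. The nonzero eigenvalues of $gC_\sigma gC_1$ are unchanged when each factor is compressed to the range of $Z$. All four compressions are invertible, because $g>0$. So the limit has a nonzero eigenvalue, and the spectral radius of $M$ tends to infinity. This is a contradiction. ∎

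Let $\delta_{\rm per}(\kappa,\Delta)$ be the infimum of the $\delta$ for which one periodic excitation of slope at most $\kappa$ is $(\delta,\Delta)$-accurate for all normalized graphs. The complete graph with unit weights has $a=\bar a$. For $c_1>N$, Propositions 2 and 3 therefore give
$$\frac{\sqrt2\,(\bar a-1)}\pi\le\liminf_{\kappa\to\infty}\delta_{\rm per}\sqrt{\frac\kappa\Delta}\le\limsup_{\kappa\to\infty}\delta_{\rm per}\sqrt{\frac\kappa\Delta}\le\frac m\pi .\tag{12}$$
The ratio of the outer terms is always below $8$. It tends to one as $(c_1-N)/\log N\to\infty$, for example when $c_1=2N$ and $N\to\infty$.

Finally, we drop periodicity. The optimum can then be found exactly for every graph and every $\kappa$.

**Proposition 4.** Let $a_{\max}$ be the largest eigenvalue of $D$ on $\mathbf 1^\perp$, and let $\kappa>0$.

(i) No excitation of slope at most $\kappa$ is $(\delta,\Delta)$-accurate with $\delta<a_{\max}/\kappa$.

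(ii) For (4) with $p(t)=\sin\sqrt{\log(2+t)}$, almost every initial condition gives
$$-D\le\kappa\tilde L_\infty\le D.\tag{13}$$
In particular, this excitation is $(a_{\max}/\kappa,\infty)$-accurate.

*Proof.* (i) In (7), take $a=a_{\max}$ and $|\mu|<b<a/\kappa$. The upper right derivative of $|y_1|+b|y_2|$ is at most
$$-(a-b\kappa)|y_1|-(b-|\mu|)|y_2|.$$
So $\mu vv^\top$ is a trap whenever $|\mu|<a_{\max}/\kappa$.

(ii) Let $X\in\mathcal S$ violate (13). Then $D+\sigma\kappa X$ has a negative eigenvalue for some $\sigma\in\{\pm1\}$. The symmetric matrix $(r+1)(rI+D)+\sigma\kappa X$ is positive definite for large $r$, so it has a null vector $f\neq0$ for some $r>0$. With $p$ frozen at $\sigma$, the vector $\big(f,\sigma\kappa f/(r+1)\big)$ is an eigenvector of (5) with eigenvalue $r$. Let $M$ be the derivative, at the equilibrium corresponding to $X$, of the time-one map of (3) with $p\equiv\sigma$. Its spectral radius exceeds one, and Lemma 2 provides $\eta$, $C$ and $\lambda$.

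Define $t_j$ by $\sqrt{\log(2+t_j)}=2\pi j+\sigma\pi/2$. On $[t_j,jt_j]$ the argument of the sine changes by $O(\log j/j)$. Hence $p\to\sigma$ uniformly on these intervals. By the variational equation, there is a ball $U$ around the equilibrium such that, for large $j$, every time-one map of (3) within $[t_j,jt_j]$ has derivative within $\eta$ of $M$ on $U$.

Fix an integer $n$, and consider the initial conditions whose solutions stay in $U$ for all $t\ge n$. By Lemma 2 and (6), for all large $j$ their measure is at most
$$C\,e^{(\mathrm{tr}D+N)t_j}\,\lambda^{-\lfloor(j-1)t_j\rfloor}.$$
This tends to zero as $j\to\infty$. The interiors of countably many such balls cover all equilibria that violate (13). Since every solution converges to an equilibrium, (13) holds almost everywhere. As $\tilde L_\infty\mathbf 1=0$, it implies $|\tilde L_\infty|\le a_{\max}/\kappa$. ∎

For $c_1>N$, the optimal accuracy over normalized graphs is thus exactly $(c_1+N)/\kappa$, for any $\Delta$ above this value.

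The proof of Lemma 3(ii) uses only that the update law is $O(|z|^2)$. The traps in Propositions 1, 2 and 4(i) therefore persist under any constant adaptation gain. They also persist under the node-centric law of [7] with constant $c_1$, when the true graph is undirected.

## V. NUMERICAL EXAMPLE

We evaluate the bounds for the parameters of [6], namely $N=12$ and $c_1=13$. No simulation is involved. The profile used there has period $2$, mean zero and modulus at most $5.1$. Proposition 1 applies to it, and its tuning value $1000$ gives a slope of at most $5100$.

Take the complete graph with unit weights, so that $a=25$, and let $v=(1,-1,0,\dots,0)^\top/\sqrt2$. Then $\mu vv^\top$ is an error of $\mu/2$ on a single edge. For $\Delta=4$ and slope $5100$, the right side of (9) exceeds $0.28$. Every periodic excitation of this slope therefore has a trap at which one weight is wrong by an amount between $0.14$ and $2$.

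At the same slope, the aperiodic profile of Proposition 4 gives $|\tilde L_\infty|\le25/5100<0.005$ for every normalized graph and almost every initial condition. By (9), a periodic excitation needs a slope above $1.8\times10^7$ to be $(0.005,4)$-accurate for all normalized graphs.

We have not estimated the size of the open sets attracted to traps. They may be very small, so these results do not conflict with the simulation reported in [6].

## VI. CONCLUSIONS

We bounded the accuracy that the protocol of [6] can guarantee, up to null sets, with $C^1$ excitations that vanish with the synchronization error. A fixed sign-changing periodic profile can learn the sign-reversed graph at every large slope. Over normalized graphs with $c_1>N$, the best periodic excitation has error of order $(c_1+N)\sqrt{\Delta/\kappa}$ as $\kappa\to\infty$, and the best aperiodic one has error exactly $(c_1+N)/\kappa$.

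The constant in (12) is determined only in the limit $(c_1-N)/\log N\to\infty$. Excitations that are not differentiable at $\tilde x=0$, or that have their own memory, are not covered. The optimal aperiodic profile reverses ever more slowly, and we prove no convergence time for it. It remains open whether quasi-periodic or stationary random profiles can reach the order $1/\kappa$.
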